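\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\noindent\emph{Sketch of proof:}}{\par\medskip}

\begin{document}
\title{A Short Proof of the Achievability Bounds for Cache-Aided Variable-Length Coding with Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server delivers files to cache-equipped users over an overheard link. The files are correlated with a finite-valued private attribute $X$. The server knows $X$, may randomize, and shares a uniform key of size $|\mathcal X|$ with the users. Its message must be independent of $X$ and must let every user decode without error. Zamani and Skoglund bounded the average length of this message, first through the Functional Representation Lemma and then, for finite alphabets, through two approximation theorems for minimum entropy coupling. We give a short proof of both sets of bounds, in which the only coding result assumed is Kraft's theorem. The main step is to stop the greedy coupling at a threshold and inspect one row of what remains. Summing over dyadic thresholds bounds the codeword length directly, and lowers the additive constant for $|\mathcal X|>2$ from $1+\frac{1+\log e}{2}\approx 2.22$ to $2$. Integrating over the threshold gives the bound for binary $X$.
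\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, a server holding $N$ files fills the caches of $K$ users, learns their demands, and serves all of them with one broadcast $\mathcal C'$. If the files are correlated with a private attribute $X$, this broadcast can reveal something about $X$. Zamani and Skoglund \cite{ZS} asked how short the broadcast can be when it must be independent of $X$ and a secret key of size $|\mathcal X|$ is available.

Their main achievability result has two forms, both using the two-part code of Shkel, Blum and Poor \cite{SBP}. The first form \cite[Th.~3]{ZS} rests on the Functional Representation Lemma (FRL), with the entropy and cardinality estimates of \cite{SBP}. The second \cite[Th.~5]{ZS} rests on the theory of minimum entropy coupling, and most of the difficulty lies there.

The greedy coupling is due to Kocaoglu \emph{et al.} \cite{KDVH}. Li \cite{Li} constructed a coupling whose entropy is within $2$ bits of the majorization lower bound, and Compton \cite{Com} showed that the greedy one is within $\log e$ bits. Compton \emph{et al.} \cite{CKQGK} introduced the profile lower bound, found independently by Shkel and Yadav \cite{SY}, and proved the two guarantees used in \cite{ZS}. For two marginals they obtain the gap $\frac{\log e}{e}$ by following the entropy of the profile as it changes from step to step. For more marginals they obtain $\frac{1+\log e}{2}$ by a separate argument: an elementary estimate of the remaining mass is refined into a three-case estimate, which is then compared with the profile. The elementary estimate also appears, with a short proof, in recent work of Wang \cite[Lemma~2.1]{Wang}. As a bound on entropy it gives only the gap $\log e$. Adding one bit for coding then gives $2.44$, whereas \cite[Th.~5]{ZS} needs $2.22$. Guarantees for R\'enyi entropy are the subject of \cite{YS}, whose proofs we have not consulted.

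Our observation is that the elementary estimate is enough, provided that it is applied to the codeword length rather than to the entropy. The paper proceeds as follows.\\
\textbf{(i)} Section~\ref{sec:model} fixes the model. Section~\ref{sec:prelim} gives the code and the coupling, with proofs. Both are known.\\
\textbf{(ii)} Section~\ref{sec:first} reads off \cite[Th.~3]{ZS} from these standard ingredients in a few lines.\\
\textbf{(iii)} Section~\ref{sec:second} contains the new argument. For finite alphabets it proves \cite[Th.~5]{ZS}, with $2$ in place of $2.22$. One geometric series replaces the three-case estimate and its analysis. The binary case comes from the same stopped table, so no profile is constructed or tracked.\\
Section~\ref{sec:concl} concludes, and Appendix~A contains the complete proofs of the theorems.

\section{System Model and Problem Formulation}\label{sec:model}
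Logarithms are binary. The database $Y=(Y_1,\dots,Y_N)$ consists of files of $F$ bits and has an arbitrary joint distribution with $X$. The support $\mathcal X$ of $X$ has finite size $m$, and we identify it with the integers modulo $m$. The key $W$ is uniform on $\mathcal X$ and independent of $(X,Y)$.

User $k$ stores a function $Z_k$ of $Y$ of at most $MF$ bits. A demand vector $d\in[N]^K$ is then announced to all parties. The server sends a word $\mathcal C$ from a binary prefix-free code, which may depend on $d$. The code is \emph{lossless} if each user $k$ recovers $Y_{d_k}$ from $(\mathcal C,W,Z_k,d)$ with probability one. It is \emph{perfectly private} if $I(\mathcal C;X)=0$. The quantity of interest is
\[
\mathbb L(P_{XY},m)=\inf\ \max_{d,w}\ \mathbb E[\text{length of }\mathcal C\mid W=w],
\]
where the infimum is over all placements and all lossless, perfectly private codes.

\begin{remark}
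The server observes $X$ and has private randomness. These two inputs are suppressed in the encoder notation of \cite{ZS}, but the constructions there use both.
\end{remark}

\section{Preliminaries and Background}\label{sec:prelim}
We start from the scheme of \cite{MN}. Let $b=MK/N\in\{1,\dots,K\}$. As in \cite{ZS}, each file $Y_n$ is cut into equal parts $Y_{n,\Omega}$, indexed by the $b$-subsets $\Omega$ of $[K]$, and user $k$ stores the parts with $k\in\Omega$. The non-private broadcast is
\[
\mathcal C'=\Big(\bigoplus_{k\in\gamma}Y_{d_k,\gamma\setminus\{k\}}\Big)_{\gamma\subseteq[K],\ |\gamma|=b+1}.
\]
If $k\notin\Omega$, user $k$ knows every term of the sum for $\gamma=\Omega\cup\{k\}$ except $Y_{d_k,\Omega}$. Hence $(\mathcal C',Z_k,d)$ determines $Y_{d_k}$. We use nothing else about the scheme, so $\mathcal C'$ may be any function of $(Y,d)$ with this property. Its alphabet, whose size is written $|\mathcal C'|$, may be countably infinite unless we say otherwise.

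Let $\mathbb L_d$ be the infimum of the average length, for the worst key, with this placement and the demand $d$. The placement does not depend on $d$, so
\begin{equation}\label{eq:worst}
\mathbb L(P_{XY},m)\le\max_d\mathbb L_d .
\end{equation}
From now on $d$ is fixed and $p_x(c)=\mathbb P(\mathcal C'=c\mid X=x)$. A \emph{coupling} is a distribution $\pi$ on lists $u=(u_x)_{x\in\mathcal X}$ under which each coordinate $u_x$ has distribution $p_x$. The next lemma is the two-part code of \cite{SBP}, written with the usual identification of functional representations and couplings (see \cite[Lemma~1]{SY} and \cite[Def.~1]{CST}).

\begin{lemma}\label{lem:code}
If $\pi$ is a coupling and some prefix-free code on its support has mean length $\lambda$ under $\pi$, then $\mathbb L_d\le\lambda+\lceil\log m\rceil$.
\end{lemma}
\begin{proof}
On seeing $X=x$ and $\mathcal C'=c$, the server draws a list $U$ from $\pi$ conditioned on $u_x=c$, independently of $W$. It sends $\tilde X=X+W \bmod m$ in $\lceil\log m\rceil$ bits, followed by the codeword of $U$. This code is prefix-free. Each user computes $X=\tilde X-W$ and reads $\mathcal C'=U_X$. For $u$ in the support of $\pi$,
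\[
\mathbb P(\tilde X=a,\,U=u\mid X=x)=\frac1m\cdot p_x(u_x)\cdot\frac{\pi(u)}{p_x(u_x)}=\frac{\pi(u)}m .
\]
This does not depend on $x$, which proves privacy. It also shows that $U\sim\pi$. Since $U$ is independent of $W$, the mean length is $\lambda+\lceil\log m\rceil$ for every key.
\end{proof}

By Kraft's theorem, a finite or countable family of nonnegative integers $\ell_u$ with $\sum_u2^{-\ell_u}\le1$ is the family of lengths of a prefix-free code. Lemma~\ref{lem:code} therefore applies to the Shannon code, whose mean length is
\begin{equation}\label{eq:shannon}
\lambda(\pi)=\sum_u\pi(u)\Big\lceil\log\frac1{\pi(u)}\Big\rceil\le H(\pi)+1 .
\end{equation}

For finite $|\mathcal C'|$, the \emph{greedy coupling} \cite{KDVH} is built from the table whose rows are the $p_x$. At step $i$, pick a largest entry in each row. Let $u^i$ be the list of their positions and $q_i$ the smallest of their values, and subtract $q_i$ from each picked entry. Repeat until the table is zero.

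\begin{lemma}\label{lem:greedy}
If the table initially has $S$ positive entries, there are at most $S-m+1$ steps. Moreover, $q_1\ge q_2\ge\cdots>0$, and $\pi(u^i)=q_i$ defines a coupling.
\end{lemma}
\begin{proof}
The row sums stay equal, so $q_i>0$ while the table is nonzero. Each step turns at least one positive entry into zero, and the last step does so for $m$ entries. This gives the count. A zero entry is never picked, so the lists $u^i$ are distinct. The amounts subtracted from position $(x,c)$ add up to $p_x(c)$, so $\pi$ is a coupling. Entries never increase, and hence neither do the $q_i$.
\end{proof}

\section{Main Results}\label{sec:main}
Both theorems concern the setting above, with a key of size $m=|\mathcal X|$, and hold for every demand $d$. By \eqref{eq:worst}, taking the worst demand turns them into bounds on $\mathbb L(P_{XY},|\mathcal X|)$. This maximum is implicit in the statements of \cite{ZS}.

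\subsection{First design: entropy and cardinality bounds}\label{sec:first}
\begin{theorem}[{\cite[Th.~3]{ZS}}]\label{th:first}
If the alphabet of $\mathcal C'$ is finite or countably infinite, then
\begin{equation}\label{eq:a}
\mathbb L_d\le\sum_{x\in\mathcal X}H(\mathcal C'\mid X=x)+1+\lceil\log m\rceil .
\end{equation}
If it is finite, then
\begin{equation}\label{eq:b}
\mathbb L_d\le\big\lceil\log\big(m(|\mathcal C'|-1)+1\big)\big\rceil+\lceil\log m\rceil .
\end{equation}
If, in addition, $X$ is a function of $\mathcal C'$, then
\begin{equation}\label{eq:c}
\mathbb L_d\le\big\lceil\log(|\mathcal C'|-m+1)\big\rceil+\lceil\log m\rceil .
\end{equation}
\end{theorem}
\begin{sproof}
Independent coordinates give \eqref{eq:a}, and numbering the greedy lists gives \eqref{eq:b} and \eqref{eq:c}. See Appendix~A.
\end{sproof}

\subsection{Second design: stopping the greedy coupling}\label{sec:second}
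For a distribution $P$ and $t>0$, let
\[
R_P(t)=\sum_{j:\,P(j)<t}P(j)
\]
be the mass of its atoms below $t$. Call a distribution $Q$ \emph{admissible} if $R_{p_x}(t)\le R_Q(t)$ for all $x$ and $t$. The distribution $Q^*$ of \cite[Th.~5]{ZS} is defined in \cite[Lemma~3]{SY} as a particular admissible distribution, namely the one that majorizes all the others. We need only that it is admissible.

\begin{theorem}\label{th:second}
Let $|\mathcal C'|$ be finite and let $Q$ be admissible. Then
\begin{equation}\label{eq:d}
\mathbb L_d\le H(Q)+2+\lceil\log m\rceil .
\end{equation}
If $m=2$, then also
\begin{equation}\label{eq:e}
\mathbb L_d\le H(Q)+\frac{\log e}{e}+2 .
\end{equation}
\end{theorem}
Since $2<1+\frac{1+\log e}{2}$, the choice $Q=Q^*$ gives both assertions of \cite[Th.~5]{ZS}.

\medskip
\begin{sproof}
After the greedy steps of weight at least $t$, some row has sum $R_\pi(t)$ and only entries below $t$. We bound this row entry by entry. A sum over $t=1,\frac12,\frac14,\dots$ gives \eqref{eq:d}, and an integral over $t$ gives \eqref{eq:e}. See Appendix~A.
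\end{sproof}

\begin{remark}
Three ingredients of the proof come from earlier work. The first inequality in \eqref{eq:tail} is the elementary estimate of \cite[Eq.~(4)]{CKQGK}, proved by the same stopping argument there and in \cite[Lemma~2.1]{Wang}. The bound $r\log(q/r)\le q\frac{\log e}{e}$ is also the last step in the proof of \cite[Th.~4.1]{CKQGK}. The series \eqref{eq:series} is the kind of level-by-level count behind the Knuth--Yao bound $H+2$ for random number generation \cite{KY}. What we add is the use of this series on the length of the Shannon code, and the inequality \eqref{eq:tail2} for the binary case.
\end{remark}

\begin{remark}
In \cite{ZS}, $Q^*$ is also described by a subtraction procedure, which produces the greedy weights $(q_i)$. Theorem~\ref{th:second} covers this reading too. Indeed, every coupling is admissible, because an entry $p_x(c)<t$ is a sum of atoms of the coupling, each below $t$.
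\end{remark}

\begin{example}
In \cite[Example~5]{ZS}, the two rows have positive entries $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac14,\frac14)$. The greedy weights are $(\frac12,\frac14,\frac16,\frac1{12})$. For $t=\frac15$ we stop after two steps. The first row then holds the untouched entry $\frac16$ and the remainder $\frac13-\frac14=\frac1{12}$. Both are below $t$, and they add up to $R_\pi(t)=\frac14$. The Shannon lengths are $1,2,3,4$, so the private message has mean length $\frac{11}{6}+1$.
\end{example}

\section{Conclusion}\label{sec:concl}
The two general achievability theorems of \cite{ZS} follow from sending a padded copy of $X$ together with a list that holds one candidate broadcast for each value of $X$. For finite alphabets, bounding the length of the list's codeword directly pays for coupling and rounding together. This makes the proof shorter and, for $|\mathcal X|>2$, the constant smaller. The lower bounds of \cite{ZS} and its special-case refinements are separate results and are not treated here.

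\section*{Appendix A}
\subsection*{Proof of Theorem~\ref{th:first}:}
The product distribution $\pi=\prod_xp_x$ is a coupling with entropy $\sum_xH(p_x)$. Lemma~\ref{lem:code} and \eqref{eq:shannon} give \eqref{eq:a}.

For finite $|\mathcal C'|$, take the greedy coupling. By Lemma~\ref{lem:greedy}, its lists can be numbered with $\lceil\log(S-m+1)\rceil$ bits each. We always have $S\le m|\mathcal C'|$. If $X$ is a function of $\mathcal C'$, each column of the table has at most one positive entry, so $S\le|\mathcal C'|$. Lemma~\ref{lem:code} now gives \eqref{eq:b} and \eqref{eq:c}. \qed

\subsection*{Proof of Theorem~\ref{th:second}:}
Every distribution $P$ satisfies
\begin{equation}\label{eq:id}
\lambda(P)=\sum_{n\ge0}R_P(2^{-n}),\qquad
H(P)=\int_0^\infty R_P(2^{-s})\,ds,\qquad
\sum_j\min\{P(j),t\}=\int_0^1R_P(t/v)\,dv ,
\end{equation}
because an atom of mass $a$ is counted in $R_P(2^{-s})$ exactly when $s<\log(1/a)$, and in $R_P(t/v)$ exactly when $v<t/a$.

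Let $\pi$ be the greedy coupling and fix $t\in(0,1]$. The steps with $q_i\ge t$ come first. Perform them and stop. Every row now has sum $R_\pi(t)$. Moreover, \emph{in some row $x$ all entries are below $t$}, since otherwise there would be a further step of weight at least $t$. We bound the sum of this row in two ways.

\medskip
\emph{Proof of \eqref{eq:d}.}
Each entry of row $x$ is at most $t$ and at most its initial value. Hence
\begin{equation}\label{eq:tail}
R_\pi(t)\le\sum_c\min\{p_x(c),t\}\le\sum_j\min\{Q(j),t\},
\end{equation}
where the second inequality follows from admissibility and the third identity in \eqref{eq:id}. For $0<a\le1$, write $\log(1/a)=h+\delta$ with $h$ an integer and $0\le\delta<1$. Since $2^\delta\le1+\delta$ by convexity,
\begin{equation}\label{eq:series}
\sum_{n\ge0}\min\{a,2^{-n}\}=(h+1)a+2^{-h}=a\,(h+1+2^\delta)\le a\Big(\log\frac1a+2\Big).
\end{equation}
Sum \eqref{eq:tail} over $t=2^{-n}$, $n\ge0$, and apply \eqref{eq:series} to each atom of $Q$. By the first identity in \eqref{eq:id}, we get $\lambda(\pi)\le H(Q)+2$. Lemma~\ref{lem:code} gives \eqref{eq:d}.

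\medskip
\emph{Proof of \eqref{eq:e}.}
Let $m=2$. Step $i$ turns one of its two picked entries into zero. Let $r_i\ge0$ be what it leaves of the other. In the stopped row $x$, the entries never picked are initial entries below $t$, so they add up to at most $R_{p_x}(t)\le R_Q(t)$. Every other positive entry equals $r_i$, where $i$ is the last performed step that picked it, and therefore $r_i<t\le q_i$. Different entries of the row correspond to different steps. Hence
\begin{equation}\label{eq:tail2}
R_\pi(t)\le R_Q(t)+\sum_i r_i\,\mathbf 1\{r_i<t\le q_i\}.
\end{equation}
Put $t=2^{-s}$ and integrate over $s\ge0$. The second identity in \eqref{eq:id} and the inequality $\ln y\le y/e$ give
\[
H(\pi)\le H(Q)+\sum_{i:\,0<r_i<q_i}r_i\log\frac{q_i}{r_i}
\le H(Q)+\frac{\log e}{e}\sum_iq_i
=H(Q)+\frac{\log e}{e}.
\]
Now \eqref{eq:shannon} and Lemma~\ref{lem:code}, with $\lceil\log m\rceil=1$, give \eqref{eq:e}. \qed

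\end{document}
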